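# When an honest majority is not needed: Rate-Optimal Blackbox Optimization under Any Corruption Rate Below One

Claude

*Autonomous unpublished manuscript*

**Abstract**—The robust blackbox optimization (RBO) algorithm of Choromanski et al. maximizes a smooth concave function of $d$ variables at rate $O(1/\sqrt T)$. In each of its $T$ epochs, the value at the current iterate is exact and at most 23.9% of $O(d)$ perturbed values are corrupted. We show that the same model tolerates every corruption rate $\rho<1$, at the optimal rate $O(1/T^2)$. The algorithm is deterministic, runs in polynomial time and uses $O(d/(1-\rho)^2)$ perturbations per epoch. A randomized variant needs neither smoothness nor a per-epoch bound on the corruptions. We also prove that the number of exact values is essentially optimal. For a suitable constant $\rho<1$, no algorithm with $Q$ exact values and $Q^C$ epochs has error below $Q^{-2-\beta}$, where $C$ is arbitrarily large and $\beta$ arbitrarily small.

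## I. INTRODUCTION

We study the problem
$$\max_{\theta\in\Theta}F(\theta),$$
where $\Theta\subset\mathbb R^d$ is convex with diameter $B$, and $F$ is concave and available only through evaluations, some of them corrupted.

In epoch $t$, the RBO algorithm [1] evaluates $F$ at $\theta_t$ and at $k=O(d)$ Gaussian perturbations of $\theta_t$. It then recovers the gradient by LP decoding [2]. Suppose $F$ is $L$-Lipschitz and smooth, and a fraction at most $\rho^*\approx0.239$ of each epoch's perturbed values is corrupted. The main theorem of [1] states that, with probability $1-\gamma$ and for $T\le\gamma e^{cd}$,
$$F(\theta^*)-\frac1T\sum_{t<T}F(\theta_t)\le\frac{13}{2}\frac{BL}{\sqrt T}.\tag{1}$$
The value $F(\theta_t)$ is exact in that theorem. Its proof needs this, because $F(\theta_t)$ is subtracted from every measurement. We call $\theta_t$ the *anchor* of the epoch.

The constant $\rho^*$ is tight for Gaussian LP decoding, while nonconvex regression approaches $1/2$ ([2], [3]). Median-based derivative-free methods also rely on a correct majority [4]. Corrupted majorities have been studied in other models: list-decodable and semi-verified learning [5], list-decodable regression ([6], [7]), gradients scored by a trusted loss oracle [8], and oblivious gradient noise [9]. We know of no published guarantee in the model of [1] for $\rho\ge1/2$. Without corruption, Wu et al. [10] recently determined the optimal deterministic rate for smooth functions at moderate accuracy.

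Beyond $1/2$, a single epoch does not determine the gradient. It does confine the gradient to a finite set of approximate candidates, and we place the *next* anchor so that its value selects the right one. Our contributions are the following.

- We replace $\rho^*$ by any $\rho<1$, remove the failure probability and the limit on $T$, and bring the anchors within $O(1/t^2)$ of the optimum.
- If computation is unrestricted, only the number $h$ of correct answers per epoch matters, however large $k$ is. The rate is $O(\lceil d/h\rceil^2/T^2)$.
- We allow nonsmooth $F$ and an adversary that corrupts entire epochs.
- We prove that polynomially many additional epochs cannot substitute for the anchors.

The decoder uses Sudan's interpolation step [11], which Arora and Khot [12] brought to noisy real data. Resolving a list with a little trusted information is an idea from coding theory [13]. The accelerated scheme is that of [14], and the treatment of nonsmooth functions follows an idea of [15]. The lower bound uses Nemirovski's chain [16], with local smoothing and random rotations ([17], [18]). Its new ingredient is a convex "lock" that replaces each link of the chain.

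Section II describes the algorithm and Section III states the guarantees. The proofs are in the Appendix.

## II. ANCHORED BLACKBOX OPTIMIZATION ALGORITHM

Throughout, $\Theta$ is compact and contains a known ball, and $\Pi$ is the Euclidean projection onto $\Theta$. In epoch $t$ the algorithm chooses an anchor $\theta_t\in\Theta$ and $k$ further points of $\Theta$. It receives $F(\theta_t)$, together with $k$ answers from an adversary that knows $F$ and the entire past.

Split the coordinates into $\lceil d/b\rceil$ blocks of size $b$, letting the last two overlap if necessary. For a given block, let $a(u)\in\mathbb R^d$ equal $(1,u,\dots,u^{b-1})$ on the block and zero elsewhere. If $g$ is the gradient at a point $\tilde x$, then
$$Y(a):=\frac{F(\tilde x+\delta a)-F(\tilde x)}{\delta L}\qquad\text{satisfies}\qquad Y(a(u))\approx p(u):=\frac{\langle g,a(u)\rangle}{L}.$$
Recovering this block of $g$ therefore means recovering the polynomial $p$ from mostly wrong values.

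---

**Algorithm 1** Anchored Blackbox Optimization

**Input:** block size $b$, initial point $x_0=z_0\in\Theta$. Put $q_n=2/(n+2)$.

**for** $n=0,1,\dots$ **do**

1. Put $y_n=x_n$ (*plain*) or $y_n=(1-q_n)x_n+q_nz_n$ (*accelerated*).
2. Choose an interior point $\tilde x$ near $y_n$ and a small $\delta>0$, as specified in Appendix A.
3. For each block:
   - Run an epoch with anchor $\tilde x$ and queries $\tilde x+\delta a(j/k)$, $j=1,\dots,k$. Compute nodes $v_1,\dots,v_b$ and a list $\Lambda_i$ of candidates for each $p(v_i)$ (Lemma 1).
   - Compute weights $\omega_i$ from the lists. Run an epoch with anchor $\tilde x+\delta\sum_i\omega_ia(v_i)$. Use its anchor value to select one element of each list (Lemma 2), and interpolate.
4. Assemble the gradient estimate and project it onto the ball of radius $L$, obtaining $\hat g_n$.
5. *Plain:* $x_{n+1}=\Pi\big(x_n+\frac{B}{L\sqrt{n+1}}\hat g_n\big)$.
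   *Accelerated:* $z_{n+1}=\Pi\big(z_n+\frac{\hat g_n}{\lambda q_n}\big)$ and $x_{n+1}=(1-q_n)x_n+q_nz_{n+1}$.

---

### A. Gaussian perturbations and inexact values

The polynomial-time version of Step 3 reads polynomially many bits of each value. Tolerance of every $\rho<1$ does not depend on such precision. Appendix D gives a decoder for the Gaussian perturbations of [1] that amplifies measurement errors by a factor depending only on $\rho$. With it, $\delta$ and the errors in the uncorrupted values, anchors included, need only be polynomially small. That decoder uses exhaustive search.

## III. CONVERGENCE RESULTS FOR ANCHORED GRADIENT RECOVERY

**Definition 1 (regularity):** $F$ is $L$-Lipschitz if $|F(x)-F(y)|\le L\|x-y\|$, and $\lambda$-smooth if $\|\nabla F(x)-\nabla F(y)\|\le\lambda\|x-y\|$, for all $x,y\in\Theta$. We write $F^*=F(\theta^*)=\max_\Theta F$.

**Definition 2 (polynomial time):** An algorithm runs in polynomial time if each epoch uses at most one projection onto $\Theta$ and a number of arithmetic operations polynomial in $d$, $k$, $\log T$ and the logarithms of the numerical parameters.

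Our main result is the following.

**Theorem 1:** Let $F$ be concave, $L$-Lipschitz and $\lambda$-smooth. Suppose that at least $h\ge1$ of the $k$ answers in each epoch are correct. Let $1\le b\le\min(h,d)$ and $M=2\lceil d/b\rceil$. Algorithm 1 is deterministic, and for every adversary and every $T$:

(a) the plain version satisfies
$$F^*-\frac1T\sum_{t<T}F(\theta_t)\le BL\sqrt{\frac{8M}{T}};$$

(b) the accelerated version satisfies
$$F^*-F(\theta_t)\le\frac{13M^2\lambda B^2}{(t+1)^2}\quad(t\ge M),\qquad F^*-\frac1T\sum_{t<T}F(\theta_t)\le\frac{M(BL+9\lambda B^2)}{T}.$$

If $b\le h^2/(4k)$, the algorithm runs in polynomial time.

For a corruption rate $\rho<1$, take $k\ge4d/(1-\rho)^2$ and $b=d$. Then $M=2$ and the algorithm runs in polynomial time. Part (a) gives (1) with constant $4$, and part (b) gives error $52\lambda B^2/(t+1)^2$.

The first bound in (b) is optimal among deterministic algorithms in the following range. By [10, Theorem 3.4], there are constants $c_0,d_0$ with this property: if $d\ge d_0$, $1\le m\le d/4$ and $m^3\log(ed)\le c_0d$, then every deterministic algorithm making fewer than $dm/8$ exact evaluations on a ball of radius $R$ has error at least $2^{-17}\lambda R^2/m^2$ on some $\lambda$-smooth convex function.

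An adversary that answers the first $h$ queries of each epoch correctly and returns zero for the rest reveals only $(h+1)T$ values. Taking $m=\lfloor8(h+1)T/d\rfloor+1$ gives error $\Omega(\lambda B^2(d/hT)^2)$ whenever $h\le d$ and $1\le hT/d\le c(d/\log(ed))^{1/3}$. This matches (b) with $b=h$.

Randomization removes two more assumptions.

**Theorem 2:** Let $F$ be concave and $L$-Lipschitz. Let $\alpha=1-\rho>0$, $k\ge16d/\alpha^2$, $T\ge4/\alpha$ and $\gamma\in(0,1)$. Suppose only that at most $\rho kT$ of the adversary's $kT$ answers are wrong. A randomized polynomial-time algorithm returns $\hat\theta$ such that, with probability at least $1-\gamma$,
$$F^*-F(\hat\theta)\le\frac{6BL}{\sqrt{\alpha T}}.$$
If $F$ is also $\lambda$-smooth, its accelerated version achieves $64\lambda B^2/(\alpha T)^2$.

Exact values may be much more expensive than untrusted ones, so one would like to run most epochs without an anchor. The next theorem shows that this gains almost nothing when $\rho$ is close to one.

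**Theorem 3:** For every $C\ge1$ and $\beta\in(0,1)$ there are $\alpha>0$ and $Q_0$ with the following property. Let $Q\ge Q_0$, $k\ge1/\alpha$ and $d\ge Q^4\log k$. There are a ball $\Theta\subset\mathbb R^d$ of diameter $B$ and numbers $L,\lambda$ for which the following holds.

Consider any randomized algorithm that makes at most $Q$ exact evaluations and runs at most $Q^C$ epochs without anchors, in any adaptive order. There are a concave, $L$-Lipschitz, $\lambda$-smooth $F$ and an adversary leaving at least $\alpha k$ correct answers in every epoch such that, with probability at least $1/2$, the output satisfies
$$F^*-F(\hat\theta)\ge Q^{-\beta}\max\left\{\frac{BL}{\sqrt Q},\ \frac{\lambda B^2}{Q^2}\right\}.$$

In high dimension this covers the epoch size $k=\lceil4d/\alpha^2\rceil$ of Theorem 1. Both rates of that theorem are therefore optimal, up to $Q^\beta$, as functions of the number of exact values alone.

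## IV. CONCLUSION

In the model of [1] there is no corruption threshold below one. Mostly corrupted measurements reduce the number of exact values needed for accuracy $\varepsilon$ from order $d\sqrt{\lambda B^2/\varepsilon}$ to order $\sqrt{\lambda B^2/\varepsilon}$. For $\rho$ near one, polynomially many of them can do little more. The rate $\rho$ in Theorem 3 depends on $C$ and $\beta$, and we do not determine the trade-off for each fixed $\rho$. We have not tested the algorithms experimentally.

## V. APPENDIX

### A. Proof of Theorem 1

The decoder uses only one property of $F$: for some $g$ with $\|g\|\le L$,
$$|Y(a)-\langle g,a\rangle/L|\le\nu\qquad\text{whenever }\|a\|_1\le2d^2.\tag{2}$$
For smooth $F$, interior $\tilde x$ and small $\delta$, this holds with $g=\nabla F(\tilde x)$ and $\nu=2\lambda\delta d^4/L$.

Call the numbers $j/k$, $1\le j\le k$, *nodes*, and put $E_0=k(2k)^k$. Lagrange's formula gives the following fact.

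**(I)** If a polynomial of degree less than $N$ has modulus at most $\epsilon$ at $N$ nodes, the moduli of its coefficients sum to at most $E_0\epsilon$.

Below, $E$ and $E_1$ denote computable bounds of size $2^{\mathrm{poly}(k)}$, and $\nu\le 2^{-\mathrm{poly}(k)}$ is sufficiently small.

**Lemma 1:** Assume (2), and suppose at least $h$ answers to the queries $\tilde x+\delta a(j/k)$ are correct. One can compute distinct nodes $v_1,\dots,v_b$ and lists $\Lambda_i$ of at most $s$ reals with $\operatorname{dist}(p(v_i),\Lambda_i)\le\mu$, where:

(i) if $b\le h$, then $s=\binom kb$ and $\mu=E_0\nu$;

(ii) if $b\le h^2/(4k)$, then $s=\lceil2k/h\rceil-1$, $\mu=E\nu^{1/s}$, and the time is $\mathrm{poly}(k,\log(1/\nu))$.

*Proof:* Let $Y_j$ be the $j$th answer, normalized like $Y$ and clipped to $[-b,b]$. Since $|p|\le b$ on $[0,1]$, each correct answer satisfies $|Y_j-p(j/k)|\le\nu$.

For (i), interpolate every set of $b$ answers, and let $\Lambda_i$ contain the values of all the interpolants at $v_i=i/k$. One of these sets is entirely correct, so (I) applies.

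For (ii), put $A=\lfloor h/2\rfloor$. Since $(A+1)(s+1)>k$, linear algebra gives a polynomial
$$P(X,Z)=\sum_{l=0}^sP_l(X)Z^l,\qquad\deg P_l\le A,$$
that vanishes at all $(j/k,Y_j)$ and whose largest coefficient has modulus one. The polynomial $P(X,p(X))$ has degree at most $A+s(b-1)<h$, and it has modulus at most $E\nu$ at the correct nodes. By (I),
$$|P(u,p(u))|\le E_1\nu\qquad(0\le u\le1).$$

Some $P_l$ has a coefficient of modulus one. By (I), $|P_l|<1/E_0$ at no more than $A$ nodes. Choose $v_1,\dots,v_b$ among the remaining nodes, of which there are at least $k-A\ge b$.

Factor $P(v_i,Z)=c\prod_e(Z-r_e)$ over $\mathbb C$. One of its coefficients has modulus at least $1/E_0$, so $|c|\prod_e(1+|r_e|)\ge1/E_0$. The set
$$S_i=\{z\in[-b,b]:|P(v_i,z)|\le E_1\nu\}$$
contains $p(v_i)$, and every $z\in S_i$ satisfies
$$\prod_e\frac{|z-r_e|}{1+|r_e|}\le E_0E_1\nu.$$
Some factor is therefore at most $(E_0E_1\nu)^{1/s}\le1/2$. Since $1+|r_e|\le1+b+|z-r_e|$, that root satisfies $|z-r_e|\le2(1+b)(E_0E_1\nu)^{1/s}$.

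Thus $S_i$ is covered by $s$ intervals of length $E\nu^{1/s}$. Bisection with Sturm sequences finds such a cover from left to right, at the cost of doubling the lengths. Let $\Lambda_i$ consist of the midpoints. ∎

Next we choose the weights. Put $K=16b$ and $c_{\min}=K^{-2bs^4}$. Choose $c_1,\dots,c_b$ successively from $\{K^{-2e}:e=0,\dots,bs^4\}$ so that
$$\frac{c_i|\Delta|}{c_{i'}|\Delta'|}\notin(1/K,K)\tag{3}$$
whenever $i'<i$ and $\Delta,\Delta'$ are nonzero differences of elements of $\Lambda_i,\Lambda_{i'}$ respectively. This is possible because each of the fewer than $bs^4$ triples $(i',\Delta,\Delta')$ excludes at most one $e$.

Let $\omega_i=\chi_ic_i$ with $\chi_i\in[1,2]$. For Theorem 1 take $\chi_i=1$. Put
$$Y^*=Y\Big(\sum_i\omega_ia(v_i)\Big),\qquad\mu'=\nu+2b\mu.$$

**Lemma 2:** Assume (2) and $\operatorname{dist}(p(v_i),\Lambda_i)\le\mu$ for all $i$. From $Y^*$ one can compute, in time $\mathrm{poly}(b,s)$, elements $\hat\xi_i\in\Lambda_i$ with $|\hat\xi_i-p(v_i)|\le9\mu'/c_{\min}$ and
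$$\Big|Y^*-\sum_i\omega_i\hat\xi_i\Big|\le9b\mu'.\tag{4}$$

*Proof:* Fix $\xi_i\in\Lambda_i$ within $\mu$ of $p(v_i)$. By (2), $|Y^*-\sum_i\omega_i\xi_i|\le\mu'$. We prune the lists without ever deleting a $\xi_i$.

Let $W=\max_i\omega_i\operatorname{diam}\Lambda_i$ be attained at $i$, and suppose $W>8\mu'$. By (3), $\omega_{i'}\operatorname{diam}\Lambda_{i'}\le W/(8b)$ for every $i'\ne i$. Pick arbitrary $\xi'_{i'}\in\Lambda_{i'}$ and delete each $\xi\in\Lambda_i$ with
$$\Big|Y^*-\omega_i\xi-\sum_{i'\ne i}\omega_{i'}\xi'_{i'}\Big|\ge W/4.$$
For $\xi=\xi_i$ the left side is at most $\mu'+W/8<W/4$, so $\xi_i$ survives. At least one extreme element of $\Lambda_i$ is deleted.

After at most $bs$ rounds, $W\le8\mu'$. Any remaining elements then satisfy $\omega_i|\hat\xi_i-\xi_i|\le8\mu'$, which gives both claims. ∎

By (I), interpolating the $\hat\xi_i$ recovers the block of $g$ with error at most $9LE_0\mu'/c_{\min}$. This bound tends to zero with $\nu$, uniformly over the adversary's answers.

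Hence, for any prescribed $r_n,\zeta_n>0$, Step 2 can ensure two things. All $M$ anchors of iteration $n$ lie within $r_n$ of $y_n$, and $\|\hat g_n-g\|\le\zeta_n$. To do so, move $y_n$ slightly toward the center of the known ball and take $\delta$ small enough. In case (ii), $1/c_{\min}\le E$, so $\log(1/\delta)$ and the running time are polynomial.

We now prove the two parts of the theorem.

*Part (a).* Choose $\sum_n(B\zeta_n+3Lr_n)\le BL/2$, and write $\eta_n=B/(L\sqrt{n+1})$. Nonexpansiveness of $\Pi$ gives
$$\langle\hat g_n,\theta^*-x_n\rangle\le\frac{\|x_n-\theta^*\|^2-\|x_{n+1}-\theta^*\|^2}{2\eta_n}+\frac{\eta_nL^2}{2}.$$
The sum over $n<N$ is at most $B^2/(2\eta_{N-1})+\frac{L^2}2\sum_{n<N}\eta_n\le\frac32BL\sqrt N$.

Since $g$ is a supergradient at $\tilde x$, every $x_n'\in\Theta$ within $r_n$ of $x_n$ satisfies
$$F^*-F(x'_n)\le\langle\hat g_n,\theta^*-x_n\rangle+B\zeta_n+3Lr_n.$$
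Therefore
$$\sum_{n<N}\big(F^*-F(x'_n)\big)\le2BL\sqrt N.\tag{5}$$
For $T\ge M$, apply (5) to each of the $M$ sequences of anchors, with $N=\lceil T/M\rceil\le2T/M$. For $T<M$ the claim is trivial.

*Part (b).* Put $\epsilon_n=\zeta_n+\lambda r_n$, so that $\|\hat g_n-\nabla F(y_n)\|\le\epsilon_n$. Choose the accuracies so that $\sum_n\epsilon_n/q_n\le\lambda B/2$ and $Lr_n\le\lambda B^2/(n+1)^2$.

Let $l_n\ge F$ be the tangent function at $y_n$. Smoothness gives
$$F(x_{n+1})\ge(1-q_n)F(x_n)+q_n\Big[l_n(z_{n+1})-\frac{\lambda q_n}2\|z_{n+1}-z_n\|^2\Big].$$
The point $z_{n+1}$ maximizes the strongly concave function $\langle\hat g_n,z\rangle-\frac{\lambda q_n}2\|z-z_n\|^2$ on $\Theta$. Comparing with $z=\theta^*$ and writing $e_n=F^*-F(x_n)$, we obtain
$$e_{n+1}\le(1-q_n)e_n+\frac{\lambda q_n^2}2\big(\|\theta^*-z_n\|^2-\|\theta^*-z_{n+1}\|^2\big)+q_nB\epsilon_n.$$
Divide by $q_n^2$ and sum, using $q_0=1$ and $(1-q_n)/q_n^2\le1/q_{n-1}^2$. This yields
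$$e_n\le\frac{4\lambda B^2}{(n+1)^2}\qquad(n\ge1).\tag{6}$$

To pass from $x_n$ to $y_n$, note that the reflected point
$$2x_n-y_n=z_n+(1+q_n)(1-q_{n-1})(x_{n-1}-z_n)$$
lies in $\Theta$, because the coefficient is in $[0,1]$. By smoothness,
$$F(y_n)+F(2x_n-y_n)\ge2F(x_n)-\lambda q_n^2B^2.$$
Hence $F^*-F(y_n)\le2e_n+\lambda q_n^2B^2$. Every anchor of iteration $n\ge1$ thus has error at most $13\lambda B^2/(n+1)^2$.

The first claim follows because $n+1\ge(t+1)/M$. The second follows by summation, since the first $M$ anchors have error at most $BL$ and $13(\pi^2/6-1)<9$. ∎

### B. Proof of Theorem 2

We first obtain (2) without smoothness.

**Lemma 3:** Let $\tilde x$ be uniform in a cube of half-width $r$ whose concentric double lies in $\Theta$. Suppose $\varrho:=2d^2\delta\le r$. With probability at least $1-\gamma'$, (2) holds for a supergradient $g$ at $\tilde x$, with $\nu=4d^5\delta/(r\gamma')$.

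*Proof:* Put $D_i=2F(\tilde x)-F(\tilde x+\varrho e_i)-F(\tilde x-\varrho e_i)\ge0$, where $e_i$ is the $i$th coordinate vector. As a function of the $i$th coordinate $u$ of $\tilde x$, this has the form $\Delta(u)-\Delta(u+\varrho)$ with $|\Delta|\le L\varrho$. Its integral over an interval is at most $2L\varrho^2$, so $\mathbb ED_i\le L\varrho^2/r$.

The function $z\mapsto F(\tilde x)+\langle g,z\rangle-F(\tilde x+z)$ is convex and nonnegative, and its values at $\pm\varrho e_i$ sum to $D_i$. It is therefore at most $\sum_iD_i$ on $\|z\|_1\le\varrho$. Markov's inequality completes the proof. ∎

Next we show that (4) detects wrong lists.

**Lemma 4:** Assume (2). Fix arbitrary lists of size at most $s$, then draw the $\chi_i$ independently and uniformly from $[1,2]$. The probability that some tuple $\hat\xi\in\prod_i\Lambda_i$ with $\max_i|\hat\xi_i-p(v_i)|>\zeta$ satisfies (4) is at most $20bs^b\mu'/(c_{\min}\zeta)$.

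*Proof:* By (2), inequality (4) implies $|\sum_i\chi_ic_i(\hat\xi_i-p(v_i))|\le10b\mu'$. Fix a tuple and an index $i$ with $|\hat\xi_i-p(v_i)|>\zeta$. Given the other multipliers, this confines $\chi_i$ to an interval of length at most $20b\mu'/(c_{\min}\zeta)$. Sum over the at most $s^b$ tuples. ∎

To prove the theorem, take $b=d$ and $h=\lceil\alpha k/2\rceil$, so that $b\le h^2/(4k)$. Modify iteration $n$ as follows.

Draw $\tilde x$ near $y_n$ as in Lemma 3 and use it as the first anchor. Query the points $\tilde x+\delta a(j/k)$ in every epoch of the iteration, and compute lists by the procedure of Lemma 1(ii). That procedure returns lists of size at most $s$ whatever the answers are. Use each later anchor to run the selection of Lemma 2, with fresh multipliers, on the lists of the preceding epoch. The iteration ends when a selected tuple passes (4). An empty list counts as a failed test.

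Choose $\delta$ so that every use of Lemma 3 or Lemma 4 fails with probability at most $\gamma/(2T)$, where $\zeta=\zeta_n/(LE_0)$. Then $\log(1/\delta)$ is still polynomial. With probability at least $1-\gamma$, (2) always holds and every accepted gradient has accuracy $\zeta_n$.

Call an epoch *good* if it has at least $h$ correct answers. At least $\alpha T/2$ epochs are good. By Lemma 2, the test of a good epoch's lists passes. So a completed iteration contains at most two good epochs, and an unfinished one contains at most one. The number of completed iterations therefore satisfies
$$N\ge\alpha T/4-1/2\ge\alpha T/8.$$

The plain version returns the average of $x_0,\dots,x_{N-1}$. The proof of (5) did not use smoothness, so the error is at most $2BL/\sqrt N\le6BL/\sqrt{\alpha T}$. The accelerated version returns $x_N$, and (6) applies with $N+1\ge\alpha T/4$. ∎

### C. Proof of Theorem 3

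We construct a convex function $f$ and take $F=-f$. Notation in this subsection is independent of the preceding ones. The building block is a family of convex functions indexed by many keys. The functions are negative on disjoint sets, yet near any given point they take only a bounded number of forms.

For $(s,x)\in\mathbb R\times\mathbb R^\ell$, put $D_i^0=x_i$ and $D_i^1=s-x_i$. For a binary string $\nu$ of length $j\le\ell$, define the linear functions
$$S_\nu=\sum_{i\le j}4^{j-i}D_i^{\nu_i},\qquad A_\nu=4^j(s-S_\nu).$$
Each $A_\nu$ is $G$-Lipschitz, where $G=16^\ell$. When $s=1$ and $x\in[0,1]^\ell$, we have $D_i^{\nu_i}=|x_i-\nu_i|$. For $w\in\{0,1\}^\ell$, let $N(w)$ be the set of strings of length at most $\ell$ that are not prefixes of $w$.

**Lemma 5:** Let $s=1$ and $x\in[0,1]^\ell$.

(a) If $x=w$, then $A_\nu\le0$ for all $\nu\in N(w)$.

(b) If $A_\nu\le8^{-\ell}$ for all $\nu\in N(w)$, then $\|x-w\|_\infty<1/2$.

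(c) The set $\{0,1\}^\ell$ splits into at most five lexicographic intervals $I$, each with a set of strings $N_I$, such that for all $w\in I$ we have $N_I\subseteq N(w)$ and
$$A_\nu\le\max\Big(0,\max_{\nu'\in N_I}A_{\nu'}\Big)-1\qquad\text{for all }\nu\in N(w)\setminus N_I.$$

*Proof:* Part (a) holds because $S_\nu\ge1$.

For (b), put $e_j=|x_j-w_j|$ and $S_j=S_{w_1\dots w_j}$. The hypothesis for the string $w_1\dots w_{j-1}(1-w_j)$ gives $e_j\le4S_{j-1}+8^{-\ell}$. Hence $S_j=4S_{j-1}+e_j\le8S_{j-1}+8^{-\ell}$, and so $e_j\le S_j<1/7$.

For (c), the strings with $S_\nu<1/2$ are closed under taking prefixes, and there is at most one of each length. They are therefore the prefixes of a single string $\pi$, of length $J$ say. Call a nonempty string *near* if its parent is a prefix of $\pi$. Any other nonempty string has $S_\nu\ge2$, and hence $A_\nu\le-4$.

The keys extending $\pi0$ form an interval, and so do those extending $\pi1$. If $J=\ell$, use the single interval $\{\pi\}$ instead. On each of these intervals the set of near strings in $N(w)$ is constant, and we take it as $N_I$.

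Now suppose $w$ does not extend $\pi$. Then $J\ge1$ and $\pi\in N(w)$. Since $A_\pi>2\cdot4^{J-1}$, strings shorter than $J$ satisfy $A_\nu\le4^{J-1}\le A_\pi-1$. The remaining near strings are $\pi$, its children (if any) and its sibling $\pi'$. On the interval of keys extending $\pi'$, let $N_I$ consist of $\pi$ and its children. The other keys form at most two intervals, and there we also include $\pi'$. ∎

Fix $r\ge1$ and $s_0\in(0,1]$, and put $p=1+r\ell$. Write $z=(s,x^1,\dots,x^r)\in\mathbb R^p$ and
$$\mathcal K=\{z:s\ge s_0,\ 0\le x^q_i\le s\text{ for all }q,i\}.$$
For a key $w=(w^1,\dots,w^r)\in(\{0,1\}^\ell)^r$, define the *lock*
$$g_w(z)=4\cdot8^\ell\max\Big\{12G^2\operatorname{dist}(z,\mathcal K),\ \max_{q}\max_{\nu\in N(w^q)}A_\nu(s,x^q)\Big\}-s.$$
It is convex and $\Gamma$-Lipschitz, where $\Gamma=64\cdot2^{11\ell}$. Put $\tau=s_0/(8G)$. A *grid* is a partition of the keys that is a product of $r$ partitions of $\{0,1\}^\ell$, each into five possibly empty intervals.

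**Lemma 6:** (a) $g_w(1,w)=-1$ and $g_w(0)\le\Gamma s_0$.

(b) For each $z$, at most one key has $g_w(z)<0$.

(c) For each $z$ there is a grid such that the restriction of $g_w$ to the ball of radius $\tau$ around $z$ depends only on the cell containing $w$.

*Proof:* Part (a) follows from Lemma 5(a) and $\operatorname{dist}(0,\mathcal K)=s_0$.

Let $\bar z=(\bar s,\bar x)$ be the projection of $z$ onto $\mathcal K$, and put $\varrho=\|z-\bar z\|$ and $\sigma=8^{-\ell}/4$.

For (b), suppose $g_w(z)<0$. Then $s>0$ and $\varrho<\sigma s/(12G^2)$, so $\bar s\ge s/2$. For $\nu\in N(w^q)$ we get
$$A_\nu(\bar s,\bar x^q)\le\sigma s+G\varrho\le2\sigma s\le8^{-\ell}\bar s.$$
By Lemma 5(b), $w$ is obtained by rounding $\bar x/\bar s$.

For (c), first suppose $\varrho>\bar s/(4G)$, so that $\varrho>2\tau$. On the ball, the distance term is at least $6G^2\varrho$, while every $A_\nu$ is at most $G\bar s+\frac32G\varrho\le6G^2\varrho$. So $g_w$ does not depend on $w$ there.

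Otherwise the ball lies within distance $3\bar s/(8G)$ of $\bar z$, and on it every $A_\nu$ is within $3\bar s/8$ of its value at $\bar z$. Apply Lemma 5(c) to each $\bar x^q/\bar s$. At $\bar z$ its inequality has margin $\bar s>2\cdot3\bar s/8$. Since the distance term is nonnegative, each $N(w^q)$ can be replaced by the corresponding $N_I$ throughout the ball. ∎

The next lemma lets the adversary answer without looking at the key. Its proof is a moving-knife argument in the style of [19].

**Lemma 7:** Given $5^r$ grids, one can choose a cell from each so that the chosen cells cover all keys.

*Proof:* We use induction on $r$, the case $r=0$ being trivial. Identify $\{0,1\}^\ell$ with $\{1,\dots,2^\ell\}$. In the first factor, each grid has intervals $(b_{j-1},b_j]$, where $0=b_0\le\dots\le b_5=2^\ell$.

For $j=1,\dots,5$, let group $j$ consist of the $5^{r-1}$ unused grids with the largest $b_j$. Let $m_j$ be the least $b_j$ in that group, and put $m_0=0$. Every grid in group $j$ has $b_{j-1}\le m_{j-1}$ and $b_j\ge m_j$, so its $j$th interval contains $(m_{j-1},m_j]$.

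Choose that interval for every grid in the group, and cover the other $r-1$ factors within the group by induction. The intervals $(m_{j-1},m_j]$ cover the first factor because $m_0=0$ and $m_5=2^\ell$. ∎

We now prove the theorem.

*The instance.* Set
$$n=Q+1,\quad\ell=\Big\lceil\frac\beta{30}\log_2n\Big\rceil,\quad r=\Big\lceil\frac{30(C+2)}\beta\Big\rceil,\quad\alpha=\frac{5^{-r}}4,\quad s_0=\frac1{8n\Gamma}.$$
There are $2^{r\ell}\ge n^{C+2}$ keys. Let $\Theta$ be the ball of radius $R=\sqrt{np}$ around the origin. Draw independent uniform keys $w_1,\dots,w_n$. Independently, draw $p\times d$ matrices $U_1,\dots,U_n$ whose rows together form a uniformly random orthonormal system. Define
$$\phi_i(x)=\max_{j\le i}\Big\{g_{w_j}(U_jx)-\frac j{2n}\Big\},\qquad f_i(x)=\min_y\Big\{\phi_i(y)+\frac\Gamma{2\tau}\|y-x\|^2\Big\},\qquad f=f_n.$$

Each $f_i$ is the Moreau envelope of a convex $\Gamma$-Lipschitz function. It is therefore convex, $L$-Lipschitz and $\lambda$-smooth, with $L=\Gamma$ and $\lambda=\Gamma/\tau$, and it satisfies $\phi_i-\Gamma\tau\le f_i\le\phi_i$. The minimizing $y$ lies within $\tau$ of $x$.

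Say that $x$ *opens* lock $i$ if $g_{w_i}(U_ix)<0$. Evaluating $f$ at $\sum_jU_j^\top(1,w_j)\in\Theta$ shows that $\min_\Theta f\le-1$. A point that does not open lock $n$ has $f\ge-\frac12-\Gamma\tau\ge-\frac34$, so its error is at least $1/4$.

Suppose $x$ does not open lock $i$ and $\|U_jx\|\le s_0$ for all $j>i$. For $y$ within $\tau$ of $x$, we have $g_{w_i}(U_iy)\ge-\Gamma s_0$, and $g_{w_j}(U_jy)\le3\Gamma s_0$ for $j>i$. Since $4\Gamma s_0=1/(2n)$, the functions $\phi_n$ and $\phi_i$ agree at all such $y$. Hence
$$f(x)=f_i(x).\tag{7}$$

*A simulated run.* We may assume that the algorithm makes exactly $Q$ exact evaluations. Divide the run into $n$ stages: stage $i\le Q$ ends with the $i$th exact evaluation, and stage $n$ ends with the output. Answer the $i$th exact evaluation using $f_i$.

In an epoch of stage $i$, form $\lfloor k/5^r\rfloor\ge2\alpha k$ disjoint groups of $5^r$ queries. By Lemma 6(c), for each query $x$ the value $f_i(x)$, viewed as a function of $w_i$, is constant on the cells of a grid. Apply Lemma 7 to each group and report the values on the chosen cells. Report zero for leftover queries. These answers do not depend on $w_i$. Yet, whatever $w_i$ is, at least $2\alpha k$ of them agree with $f_i$.

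Every point chosen in stage $i$ is thus determined by the algorithm's random bits, $U_1,\dots,U_i$ and $w_1,\dots,w_{i-1}$. Consider three bad events.

1. *For some $i$, the last point of stage $i$ opens lock $i$.* By Lemma 6(b), this has probability at most $n2^{-r\ell}$.

2. *For some $i$, more than $\alpha k$ queries in one epoch of stage $i$ open lock $i$.* By Lemma 6(b), for a given epoch this happens for at most $1/\alpha$ keys. A union bound over stages and epochs gives probability at most $nQ^C2^{-r\ell}/\alpha\le1/(\alpha n)$.

3. *For some $i<j$, a point $x$ of stage $i$ has $\|U_jx\|>s_0$.* Conditionally on the data determining $x$, each row $u$ of $U_j$ is a uniform unit vector in a subspace of dimension at least $d/2$. The spherical cap bound gives
$$\Pr\big(|\langle u,x\rangle|>s_0/\sqrt p\big)\le2\exp\Big(-\frac{d}{256n^3p^2\Gamma^2}\Big)\le2k^{-n^{1/5}}$$
for large $Q$. Here we used $d\ge Q^4\log k$, $p=O(\log n)$ and $\Gamma^2=O(n^{22/30})$. The union bound is over at most $k\cdot\mathrm{poly}(n)$ pairs $(u,x)$.

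For large $Q$, the three probabilities sum to less than $1/2$. Outside the bad events, (7) shows that every exact evaluation agrees with $f$, and that every epoch has at least $2\alpha k-\alpha k=\alpha k$ answers agreeing with $f$. The output has error at least $1/4$.

*The real run.* The real adversary follows the simulation until an exact evaluation disagrees with it or an epoch would have too few correct answers. From then on it answers truthfully. This adversary is always admissible, and outside the bad events the two runs coincide. By averaging, some fixed $f$ forces error at least $1/4$ with probability at least $1/2$.

Finally,
$$\lambda B^2=256pn^2G\Gamma^2=O\big(n^{2+26\beta/30}\log n\big),\qquad BL=2\Gamma\sqrt{np}=O\big(n^{1/2+11\beta/30}\sqrt{\log n}\big).$$
For large $Q$, both $\lambda B^2/Q^2$ and $BL/\sqrt Q$ are at most $Q^\beta/4$. The theorem follows. ∎

### D. A stable decoder for Gaussian perturbations

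**Lemma 8:** Let $\alpha\in(0,1]$, and let $a_1,\dots,a_k$ be independent standard Gaussian vectors with $k\ge C\alpha^{-4}(d+\log(1/\gamma))$, where $C$ is a universal constant. With probability at least $1-\gamma$, the following holds for all $g\in\mathbb R^d$ and $\nu>0$.

Suppose we are given numbers $Y_j$ with $|Y_j-\langle a_j,g\rangle|\le\nu$ for at least $\alpha k$ indices. Then we can choose a unit vector $u$ such that any estimate of $\langle u,g\rangle$ with error at most $\nu$ determines $g$ up to error $288\alpha^{-5}\nu$.

*Proof:* For a unit vector $e$, the slab $\{a:|\langle a,e\rangle|\le\alpha^2/8\}$ has Gaussian measure at most $\alpha^2/8$. Slabs have VC dimension $O(d)$. By the Vapnik–Chervonenkis theorem, with probability at least $1-\gamma$ all their empirical frequencies are within $O(\sqrt{(d+\log(1/\gamma))/k})$ of their measures. On this event, each such slab contains at most $\alpha^2k/4$ of the $a_j$.

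Call $v$ *plausible* if $|Y_j-\langle a_j,v\rangle|\le\nu$ for at least $\alpha k$ indices. Two plausible vectors at distance at least $16\nu/\alpha^2$ share at most $\alpha^2k/4$ such indices. If $m=\lceil2/\alpha\rceil$ plausible vectors were pairwise this far apart, inclusion–exclusion would give
$$1\ge m\alpha\big(1-(m-1)\alpha/8\big)>1.$$
So a maximal separated set $V$ of plausible vectors has $n<2/\alpha$ elements. Some $v^*\in V$ is within $16\nu/\alpha^2$ of $g$. If $n=1$, return it.

Otherwise, let $u$ be a uniform unit vector in the span of $V$. For each unit vector $e$ in that span, $\Pr(|\langle u,e\rangle|\le n^{-3})\le n^{-5/2}$. Hence some $u$ satisfies $|\langle u,v-v'\rangle|\ge n^{-3}\|v-v'\|$ for all $v,v'\in V$.

Return the $v\in V$ for which $\langle u,v\rangle$ is closest to the estimate. Then $|\langle u,v-v^*\rangle|\le34\nu/\alpha^2$, so
$$\|v-g\|\le(34n^3+16)\nu/\alpha^2\le288\alpha^{-5}\nu.\qquad∎$$

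The same vectors $a_j$ can be reused in every iteration, so the failure probability does not grow with $T$.
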